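\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{\bf Distributed Algorithms that Solve Boolean Equations\\ with Optimal Communication and Perfect Local Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much communication is needed to solve Boolean equations in $m$ variables privately over a network whose $n$ nodes hold one equation each. Qi et al.\ recover the solution set with probability one from $2^m+1$ infinite runs of projection consensus in $\mathbb{R}^{2^m}$. We give an algorithm that uses $\log^*m+O(1)$ finite runs of network summation, never errs, and sends $O(2^m+|\mathrm E|\log n)$ expected bits over each link of any connected network with edge set $\mathrm E$. The second term disappears if error $2^{-m}$ is allowed. Every coalition, of any size, learns at most the joint solution set of each group of nodes that can communicate out of its hearing. We prove that these groups cannot be enlarged, and that with private links this guarantee requires $\Omega(2^m)$ bits on every link. Finally, we find the sharp trade-off between runs and bits for summation algorithms whose cost is independent of $n$. With a fixed number $r$ of runs, the optimal cost per assignment is asymptotic to the $r$-fold iterated logarithm of $2^m$. With slightly more than $\log^*m$ runs, it tends to $\log_25$ bits, and no number of runs does better.
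\end{abstract}

\section{Introduction}

Boolean equations describe steady states of gene networks, keys of ciphers, and feasible joint decisions. When the equations belong to different parties, the parties may want the common solutions without disclosing their own constraints. Qi, Li, Jing, Wang, Proutiere and Shi \cite{qi} posed this problem over a network and solved it by lifting it to a linear equation in $\mathbb R^{2^m}$. They left open the number of bits communicated, and whether privacy can be achieved without leaving the discrete domain.

We are interested in the least communication with which the problem can be solved exactly and with provable privacy against the other nodes.

\subsection{Boolean Equations and Coalitions over a Network}

Let $\mathrm G=(\mathrm V,\mathrm E)$ be a connected undirected graph with $\mathrm V=\{1,\dots,n\}$, $n\ge2$, degrees $d_i$ and diameter $D$. Put $\cX=\{0,1\}^m$ and $N=2^m$. Node $i$ alone knows the $i$th equation of the system
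\begin{equation}\label{bes}
f_i(x)=\sigma_i,\qquad i=1,\dots,n,
\end{equation}
where $f_i:\cX\to\{0,1\}$. Its solution set is $\cS_i\subseteq\cX$. We write $\cS_B=\bigcap_{i\in B}\cS_i$. Every node must output $\cS=\cS_{\mathrm V}$. Logarithms are binary, $\log^{(r)}$ is the $r$-fold iterate, and $\log^*y$ is the largest $r$ with $\log^{(r)}y\ge1$.

The nodes have independent coins and send messages to neighbors in synchronous steps. In the \emph{broadcast mode}, which is the setting of \cite{qi}, all neighbors of the sender hear each message. In the \emph{link mode}, only the addressee does. The length of each message is determined by earlier messages, so silence is not a free signal. The \emph{load} of a link is the total number of bits addressed across it.

A \emph{coalition} $C\subseteq\mathrm V$ follows the algorithm, but pools its solution sets, its coins and the messages it sends or hears. These form its \emph{view}. An edge is \emph{hidden} if the messages in at least one of its directions are outside this view. In the link mode, this means that neither end is in $C$. In the broadcast mode, it means that some end is neither in $C$ nor adjacent to $C$. The \emph{blocks} of $C$ are the connected components of $\mathrm V\setminus C$ under the hidden edges.

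\begin{definition}\label{def:priv}(Perfect Local Privacy)
An algorithm is perfectly locally private if, for every coalition $C$, the law of its view depends on \eqref{bes} only through the sets $\cS_i$ with $i\in C$ and the sets $\cS_B$ with $B$ a block of $C$.
\end{definition}

Thus a coalition may learn that a block rejects an assignment, but nothing further about which members reject it, or how many. The next definition isolates the role of the consensus subroutine.

\begin{definition}\label{def:sum}(Summation Algorithm)
An $(r,L)$ summation algorithm consists of at most $r$ runs. In run $t$, the earlier sums determine a finite abelian group $\Gamma_t$. Each node contributes an element of $\Gamma_t$, and all nodes learn the sum. A node's contributions and output may depend on its identity, its equation, its coins and the sums so far. Along every history, $\sum_t\log|\Gamma_t|\le L$. The algorithm is \emph{binary} if every $\Gamma_t$ is a vector space over $\F_2$.
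\end{definition}

Our lower bounds for summation algorithms also allow shared coins, on which the groups may depend.

\subsection{Contributions}

Theorem 1 of \cite{qi} states that, for a satisfiable system, the limits of $2^m+1$ runs of projection consensus determine $\cS$ with probability one. We improve it as follows.
\begin{itemize}
\item[(i)] For every system, satisfiable or not, $\cS$ can be computed with no error and perfect local privacy in $O(D\log^*N)$ steps, with expected load $O(2^m+|\mathrm E|\log n)$ on every link (Theorem \ref{thm:exact}). With error $2^{-m}$, the load is $O(2^m)$ (Theorem \ref{thm:sieve}).
\item[(ii)] For summation algorithms with vanishing error and cost independent of $n$, the least $L$ is $(1+o(1))N\log^{(r)}N$ for fixed $r$. It is $(\log5+o(1))N$ once $r-\log^*N\to\infty$ (Theorem \ref{thm:trade}).
\item[(iii)] No algorithm can replace the blocks in Definition \ref{def:priv} by larger sets. In the link mode, every perfectly locally private algorithm has load $\Omega(2^m)$ on every link (Theorem \ref{thm:net}).
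\end{itemize}

\subsection{Related Work}

Masked summation is due to Chaum \cite{chaum}. It gives a private OR if every objecting party contributes random bits and every other party contributes zeros, as in the veto protocol of Broadbent and Tapp \cite{bt}. Halevi, Ishai, Kushilevitz and Rabin studied what can be hidden from a dishonest majority \cite{bit}, and what can be computed with a single sum \cite{are}. Applying the OR technique to each assignment solves \eqref{bes} with load $\Theta(m2^m)$ and a small probability of error. This is the best published bound that we know against arbitrary coalitions. We remove the factor $m$, and Theorem \ref{thm:trade} shows that a single sum cannot do so.

On a complete network with private links, honest-majority protocols \cite{bgw} hide everything but $\cS$ from a minority, and promise nothing against a majority. That guarantee is incomparable with ours. Privacy under partial broadcast was studied by Franklin and Yung \cite{fy}. Leakage of exact maximum consensus to an eavesdropper who hears everything is studied in \cite{yu}.

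Our schedule of ever longer tests on ever fewer false candidates comes from two-party equality testing and sparse set disjointness \cite{fknn,st,brody,hpzz}. There the trade-off $\Theta(k\log^{(r)}k)$ is known up to constant factors, without privacy. Theorem \ref{thm:trade} concerns a different model and determines the leading constants. Adding syndromes to compress a sum goes back to K\"orner and Marton \cite{km}. Our lower bound uses a reduction in the spirit of the reduction from streaming algorithms to linear sketches \cite{lnw}, and the idea that random conditioning removes pairwise correlations \cite{rt}. Theorem \ref{thm:net} adapts the rectangle argument of \cite{ck} and applies the information bound of \cite{bjks}.

\subsection{Paper Organization}

Section \ref{secpre} prepares the subroutines. Section \ref{secsolver} gives the solvers, Section \ref{secopt} discusses their optimality, and Section \ref{seccon} concludes. The longer proofs are in the appendices.

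\section{Preliminaries}\label{secpre}

We first revisit projection consensus, and then describe three subroutines: {\sf MaskedSum}, {\sf SparseDecode} and {\sf ExactVeto}.

\subsection{Projection Consensus}

Identify $x\in\cX$ with the unit vector $\mathbf e_x\in\mathbb R^N$. In \cite{qi}, node $i$ holds the affine space
\[
\cE_i=\Big\{\mathbf y:\ \sum_{x\in\cS_i}\mathbf y_x=1,\ \sum_{x\notin\cS_i}\mathbf y_x=0\Big\}.
\]
Hence $x\in\cS$ if and only if $\mathbf e_x\in\cE:=\bigcap_i\cE_i$. The initial states $\mathbf x_i(0)$ are independent and uniform on $[0,1]^N$. In each step, node $i$ projects a weighted average of its own and its neighbors' states onto $\cE_i$. If $\cE\neq\emptyset$, all states converge to the projection $\mathbf y$ of the initial mean $\bar{\mathbf x}$ onto $\cE$ \cite[Lemma 2]{qi}.

\begin{lemma}\label{lem:proj}
If $\cS\neq\emptyset$, then with probability one
\begin{itemize}
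\item[(i)] $\cS=\{x:(\bar{\mathbf x}-\mathbf y)^\top(\mathbf e_x-\mathbf y)=0\}$;
\item[(ii)] $\cS_i$ is the smallest set of coordinates of $\mathbf x_i(1)$ whose sum is $1$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\mathbf e\in\cE$, and let $\Pi$ project onto the normal space of $\cE$. The product in (i) equals $(\bar{\mathbf x}-\mathbf e)^\top\Pi(\mathbf e_x-\mathbf e)$. The vector $\Pi(\mathbf e_x-\mathbf e)$ vanishes exactly for $x\in\cS$, and $\bar{\mathbf x}$ has a density. This proves (i). The state $\mathbf x_i(1)$ has a density on $\cE_i$. So almost surely a set of its coordinates has sum $1$ only if that sum is identically $1$ on $\cE_i$. The only such sets are $\cS_i$ and $\cX$.
\end{proof}

By (i), one projection run and one averaging run already replace the $2^m+1$ runs, if limits and exact real numbers are free. By (ii), a single state reveals $\cS_i$ to every neighbor. We therefore count bits and require Definition \ref{def:priv}.

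\begin{remark}
We assume that the nodes are numbered and know $\mathrm G$. This preparation does not involve the equations. With identifiers of $O(\log n)$ bits, flooding the edge list has load $O(|\mathrm E|\log n)$. Anonymous nodes that know a bound on $n$, which the step size in \cite{qi} also needs, can first draw real labels from $[0,1]$. These are distinct with probability one.
\end{remark}

\subsection{Masked Summation}\label{secmask}

Let node $i$ hold $z_i\in\F_2^\ell$. In {\sf MaskedSum} \cite{chaum}, each node sends a fresh uniform \emph{pad} in $\F_2^\ell$ to each neighbor. It then adds to $z_i$ all pads that it sent or that were addressed to it. The masked values are summed up a breadth-first tree, and the root sends the total back down. Every pad is added twice, so the total is $\sum_iz_i$. A binary $(r,L)$ summation algorithm can thus be run in $r(2D+1)$ steps with load at most $4L$.

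To prove privacy, it suffices to compare two systems that differ only inside one block $B$ of a coalition $C$ and have the same $\cS_B$. \emph{In all privacy proofs, we fix $C$, $B$, and the equations and coins outside $B$.} The \emph{record} consists of all messages, except the pads that are sent from $B$ and not heard by $C$. A message not heard by $C$ is heard only inside its sender's block. So the record determines the state of every node outside $B$, and hence the view of $C$.

\begin{lemma}\label{lem:mask}
The law of the record of {\sf MaskedSum} depends on $(z_i)_{i\in B}$ only through $\sum_{i\in B}z_i$.
\end{lemma}
\begin{proof}
Condition on the recorded pads. Each hidden edge in $B$ carries an unrecorded uniform pad, which is added at both ends, and these edges connect $B$. So the masked values in $B$ are uniform subject to their sum. That sum is $\sum_{i\in B}z_i$ plus recorded pads. The rest of the record is determined by the masked values.
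\end{proof}

\subsection{Recovery of Sparse Vectors}

\begin{lemma}[\cite{ss}]\label{lem:sparse}
For $1\le w\le N$, there is a binary matrix $\mathbf Q_w$ with $N$ columns and $O(w\log(2N/w))$ rows, and an algorithm {\sf SparseDecode} that recovers every $v\in\F_2^N$ of weight at most $w$ from $\mathbf Q_wv$ in time polynomial in $N$.
\end{lemma}
\begin{proof}
For $w>N/8$, take the identity. Otherwise, there is a bipartite graph with $N$ left vertices of degree $d=O(\log(N/w))$ and $O(wd)$ right vertices, in which any $k$ left vertices, $1\le k\le2w$, have more than $3dk/4$ neighbors (see, e.g., \cite{bgiks}). Let $\mathbf Q_w$ be its adjacency matrix.

Start from the estimate $0$, and flip a coordinate whenever this reduces the number of violated checks. If the error has weight $k\in[1,2w]$, more than $dk/2$ checks contain exactly one erroneous coordinate, so a flip is available. At most $dw$ checks are ever violated, so the error never reaches weight $2w$. The process therefore ends at $v$ within $dw$ flips.
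\end{proof}

On other inputs, {\sf SparseDecode} returns its estimate when no flip is available or $dw$ flips have been made.

\subsection{A Veto on an Arbitrary Graph}

To certify a candidate solution set, we compute the OR of private bits $\xi_i$ with no error. Node $i$ \emph{objects} if $\xi_i=1$. Let $q$ be the least power of two above $n$. A \emph{tape} for node $i$ is a bit string encoding a threshold $\theta_i\in\{0,\dots,q^{d_i}-1\}$ and one pad of $2+2\log q$ bits per neighbor. The zero string encodes $\theta_i=0$. Let $\mathcal W$ be the binary vector space with one tape-sized segment for each node.

\begin{algorithm}[H]
\caption{{\sf ExactVeto}}
\begin{algorithmic}[1]
\STATE Node $i$ takes $g_i\in\mathcal W$ uniform if it objects, and $g_i=0$ otherwise. It takes $k_i\in\mathcal W$ uniform on segment $i$ and zero elsewhere. The network runs {\sf MaskedSum} on the $g_i+k_i$. Node $i$ subtracts $k_i$ from the sum and reads segment $i$ as its tape.
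\STATE Neighbors exchange the pads on their tapes. On the edge $\{i,j\}$ with $i<j$, the sum of the two pads is read as $(\phi_{ij},v_{ij},\phi_{ji},v_{ji})\in(\{0,1\}\times\mathbb Z_q)^2$. There is an \emph{arrow} $i\to j$ if $\phi_{ij}=1$, and likewise for $j\to i$.
\STATE Let $o_i$ count the arrows leaving $i$. If $o_i=0$, put $a_i=0$. Otherwise let $s(i)$ be the least $j$ with $i\to j$, and put
\[a_i=\prod_{j:\,j\to i}q\,\mathbf 1[v_{ji}=v_{i\,s(i)}+1].\]
In both cases put $b_i=(-1)^{o_i}\,\mathbf 1[\text{no arrow enters }i]$.
\STATE Node $i$ sets $c_i=\mathbf 1[\theta_i<a_i+(1-\xi_i)b_i]$. The network computes $\prod_ic_i$ openly along the tree.
\RETURN $1-\prod_ic_i$.
\end{algorithmic}
\end{algorithm}

If nobody objects, all tapes are zero and the test in Step 4 is passed. An objector makes the tapes random. It also starts a chain of arrows whose labels cannot be consistent.

\begin{lemma}\label{lem:veto}
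{\sf ExactVeto} always returns $\bigvee_i\xi_i$, in $O(D)$ steps and with load $O(|\mathrm E|\log n)$. The law of its record depends on $(\xi_i)_{i\in B}$ only through $\bigvee_{i\in B}\xi_i$.
\end{lemma}

\section{Distributed Boolean Equation Solvers}\label{secsolver}

In this section, we give a solver with small error and then remove the error. Neither solver assumes satisfiability, so both also decide it.

\subsection{The Algorithm with Small Error}

Fix $1/N\le\delta\le1/2$ and $1\le r\le\log^*(2N/\delta)$. Put $w_0=N$, and for $1\le t\le r$ put
\[
y_t=\log^{(r-t+1)}(2N/\delta),\qquad \ell_t=\lceil y_t+2\log y_t\rceil,\qquad w_t=\lceil2N2^{-y_t}y_t^{-2}\rceil .
\]

\begin{algorithm}[H]
\caption{{\sf BooleanSieve}}
\begin{algorithmic}[1]
\STATE Every node sets $\hS=\cX$, and repeats Steps 2--4 for $t=1,\dots,r$.
\STATE Node $i$ forms $\mathbf Z_{i,t}\in\F_2^{N\times\ell_t}$. Row $x$ is fresh and uniform if $x\in\hS\setminus\cS_i$, and zero otherwise.
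\STATE The network runs {\sf MaskedSum} on the matrices $\mathbf Q_{w_{t-1}}\mathbf Z_{i,t}$.
\STATE Every node applies {\sf SparseDecode} to each column of the sum, and deletes from $\hS$ each $x$ whose decoded row is nonzero.
\RETURN $\hS$.
\end{algorithmic}
\end{algorithm}

Only the surviving non-solutions give nonzero rows in $\sum_i\mathbf Z_{i,t}$. They become rare so quickly that each stage can afford exponentially longer rows than the one before, however many true solutions there are.

\begin{theorem}\label{thm:sieve}
{\sf BooleanSieve} is perfectly locally private in both modes. For $m$ above an absolute constant, it is a binary $(r,L)$ summation algorithm with
\[
L\le N\big(y_1+2\log y_1+O(1)\big),
\]
and with probability at least $1-\delta$ all its decodings are correct and $\hS=\cS$.
\end{theorem}

For $r=\log^*(2N/\delta)$ we have $y_1<2$, so the load is $O(2^m)$ on every graph.

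\medskip\noindent{\bf Example 1.} Take the system of \cite[Example 1]{qi} on the path $1$--$2$--$3$ in the broadcast mode. Node 1 rejects $001$, node 2 rejects $110$ and $111$, and node 3 rejects $011$ and $111$. Under projection consensus, node 1 learns $\cS_2$ from one state. The coalition $\{1\}$ has the single block $\{2,3\}$, since it does not hear node 3. Under {\sf BooleanSieve}, its view has the same law for all $27$ ways of attributing the rejections of $011$, $110$ and $111$ to node 2, node 3, or both.

\subsection{Extended Algorithm with No Error}

\begin{algorithm}[H]
\caption{{\sf ExactBooleanSolver}}
\begin{algorithmic}[1]
\STATE Run {\sf BooleanSieve} with $\delta=1/N$ and $r=\log^*(2N^2)$.
\STATE For each deleted $x$, take the stage $t$ of its deletion and the first column $j$ in which its decoded row has a $1$. One run of {\sf MaskedSum} computes $\sum_i\mathbf Z_{i,t}(x,j)$ for all these $x$.
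\STATE Run {\sf ExactVeto}, with node $i$ objecting if $\hS\not\subseteq\cS_i$.
\STATE If all sums in Step 2 are $1$ and nobody objects, return $\hS$.
\STATE Otherwise run {\sf ExactVeto} for all $x\in\cX$ in parallel, with node $i$ objecting if $x\notin\cS_i$. Return the assignments with no objection.
\end{algorithmic}
\end{algorithm}

The following result is our replacement for Theorem 1 of \cite{qi}.

\begin{theorem}\label{thm:exact}
For every connected graph, either mode, and every system \eqref{bes}, {\sf ExactBooleanSolver}
\begin{itemize}
\item[(i)] always returns $\cS$ at every node within $O(D\log^*N)$ steps;
\item[(ii)] is perfectly locally private;
\item[(iii)] has load $O(2^m+|\mathrm E|\log n)$ on every link, both in expectation and with probability at least $1-2^{-m}$.
\end{itemize}
\end{theorem}

\begin{remark}
Definition \ref{def:priv} gives no protection to a block consisting of one node, as happens on a complete graph in the broadcast mode. Theorem \ref{thm:net} shows that no algorithm can merge blocks. We make no claim of differential privacy, which is incompatible with always outputting $\cS$.
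\end{remark}

\section{Optimality of the Solvers}\label{secopt}

\subsection{Runs versus Bits}

Let $L^*(m,r)$ be the infimum of the $L$ such that, for every $n$, some $(r,L)$ summation algorithm solves every system with error at most $1/m$.

\begin{theorem}\label{thm:trade}
Let $m\to\infty$, and let $r\ge1$ depend on $m$.
\begin{itemize}
\item[(i)] If $r\le\log^*N$ and $\log^{(r)}N\to\infty$, then $L^*(m,r)=(1+o(1))N\log^{(r)}N$.
\item[(ii)] If $r-\log^*N\to\infty$, then $L^*(m,r)=(\log5+o(1))N$.
\end{itemize}
The upper bounds are attained by binary, perfectly locally private algorithms. The lower bounds do not assume privacy. For binary algorithms they hold for each $n>2mN$. The lower bound in (i) holds even for any fixed positive probability of success.
\end{theorem}

So one run costs about $m$ bits per assignment, two runs cost $\log m$, and three cost $\log\log m$. Together with Theorem \ref{thm:sieve}, part (i) shows that $L^*=O(2^m)$ if and only if $r\ge\log^*N-O(1)$.

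The constant in (ii) has a simple meaning. If a fraction $p$ of the assignments are non-solutions, naming them costs $h(p)N$ bits, where $h$ is the binary entropy. Each must also show itself through a random bit that is nonzero, which takes two trials on average. The maximum of $h(p)+2p$ is $\log5$, at $p=4/5$.

\subsection{Blocks and Link Loads}

The next theorem applies to all algorithms in the model of Section 1.1, whether or not they use summation.

\begin{theorem}\label{thm:net}
\begin{itemize}
\item[(i)] Let $i$ and $j$ lie in different blocks of a nonempty coalition $C$. For every algorithm with error below $1/2$, there are two systems that differ only at $i$ and $j$, have the same $\cS_i\cap\cS_j$, and give $C$ views with different laws.
\item[(ii)] In the link mode with $n\ge3$, consider a perfectly locally private algorithm with error at most $1/9$. For every link, there is a system on which its expected load is $\Omega(2^m)$.
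\end{itemize}
\end{theorem}

In the link mode with $n\ge3$, the $O(2^m)$ load of {\sf BooleanSieve} is therefore optimal up to a constant on every link. The same holds for {\sf ExactBooleanSolver} when $2^m\ge|\mathrm E|\log n$. In the broadcast mode, node $i$ must send $\Omega(2^m)$ bits, because $\cS=\cS_i$ when the other equations are trivial. This matches our bounds on graphs of bounded degree, under the same condition for the exact solver.

\section{Conclusions}\label{seccon}

We have shown that Boolean equations over a network can be solved exactly and privately with a constant number of bits per assignment on each link, plus a term independent of $m$. We have also found how the cost of summation algorithms depends on the number of runs. Two questions remain. We do not know whether the term $|\mathrm E|\log n$ is necessary for zero error. We also do not know whether an algorithm outside Definition \ref{def:sum} can achieve perfect local privacy with load $O(2^m)$ in $O(D)$ steps.

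\section*{Appendices}

\subsection*{A. Proof of Lemma \ref{lem:veto}}

The space $\mathcal W$ has dimension $\sum_id_i(2+3\log q)=O(|\mathrm E|\log n)$, which gives the cost.

\emph{Correctness.} If nobody objects, all tapes are zero. There are no arrows, so $a_i=0$, $b_i=1$, $\theta_i=0$ and $c_i=1$ for all $i$.

Now suppose that somebody objects and yet all $c_i=1$. The objector has $a_i>0$. Any node with $a_i>0$ has an arrow to $j=s(i)$. Then $b_j=0$, so $c_j=1$ forces $a_j>0$, and hence $v_{i\,s(i)}=v_{j\,s(j)}+1$. Iterating $s$ leads to a cycle of some length $k$ with $2\le k\le n$. Adding these identities around the cycle gives $k\equiv0\pmod q$, which contradicts $q>n$.

\emph{Privacy.} Only one input on $B$ has OR zero, so suppose that $B$ contains an objector. Then $g=\sum_{i\in B}g_i$ is uniform on $\mathcal W$. The vector $k=\sum_{i\in B}k_i$ is independent of $g$ and uniform on the segments of $B$. So $g+k$ is uniform, and is independent of the restriction of $g$ to those segments. Up to a fixed shift, this restriction is the list of tapes in $B$. By Lemma \ref{lem:mask}, the record of Step 1 has a law that does not depend on which nodes of $B$ object, and the tapes in $B$ are uniform and independent of it.

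The record through Step 2 therefore also has a law that does not depend on which nodes object. Condition on it. The thresholds in $B$ and the variables $(\phi,v)$ on the hidden edges of $B$ are independent and uniform. The variables on all other edges are fixed. It remains to treat the law of $(c_i)_{i\in B}$.

If an arrow enters $i$, then $b_i=0$ and $0\le a_i\le q^{d_i}$. Otherwise $a_i=\mathbf 1[o_i\ge1]$ and $a_i+b_i\in\{0,1,2\}$. Hence, given all edge variables, the $c_i$ with $i\in B$ are independent, and
\[
\Pb(c_i=1)=q^{-d_i}\big(a_i+(1-\xi_i)b_i\big).
\]
Let $\{i,j\}$ be a hidden edge of $B$ with $\xi_j=1$ and $\xi_i=0$. Changing $\xi_i$ to $1$ changes the probability of a given value of $(c_l)_{l\in B}$ by
\[
\pm q^{-d_i}\,\E\big[b_i\,(\alpha+\alpha'a_j)\,F\big],
\]
where $\alpha,\alpha'$ are constants and $F$ does not involve $(\phi_{ij},v_{ij})$.

Average first over $v_{ij}$, which does not occur in $b_i$. The pair $(\phi_{ij},v_{ij})$ enters $a_j$ only through a factor that is $1$ if $\phi_{ij}=0$ and has mean $1$ if $\phi_{ij}=1$. After this averaging, only $b_i$ depends on $\phi_{ij}$, and it changes sign with $\phi_{ij}$. So the expectation is zero. The hidden edges connect $B$, so repeated changes of this kind lead to the input on which all of $B$ objects, without altering the law. \qed

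\subsection*{B. Proof of Theorem \ref{thm:sieve}}

\emph{Privacy.} Let node $i$ draw in advance, for every $x$, a long string that is uniform if $x\notin\cS_i$ and zero otherwise. Call the whole array $\mathbf U_i$. Each contribution of node $i$ is a linear function of $\mathbf U_i$. This function is the same for all nodes and is determined by the earlier sums, whether or not the decodings are correct.

Condition on $(\mathbf U_i)_{i\in B}$. By Lemma \ref{lem:mask} and induction on the runs, the law of the record depends only on $\sum_{i\in B}\mathbf U_i$. The rows of this sum are independent, uniform for $x\notin\cS_B$, and zero for $x\in\cS_B$. Its law depends only on $\cS_B$.

\emph{Error.} Consider the ideal process in which $\sum_i\mathbf Z_{i,t}$ is known exactly. It never deletes a solution. Each remaining non-solution survives stage $t$ independently with probability $2^{-\ell_t}\le w_t/(2N)$. By the Chernoff bound, more than $w_t$ survive with probability at most $e^{-w_t/6}$.

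For $t<r$ we have $2^{y_t}=y_{t+1}\le2m+1$, and so $w_t\ge2N/(2m+1)^3$. For large $m$, these $r-1$ probabilities therefore sum to at most $1/(2N)\le\delta/2$. Some non-solution survives stage $r$ with probability at most $N2^{-\ell_r}\le\delta/2$. Outside these events, every column in stage $t$ has weight at most $w_{t-1}$. By Lemma \ref{lem:sparse}, the algorithm then agrees with the ideal process and returns $\cS$.

\emph{Cost.} Stage 1 uses $N\ell_1$ bits. For $t<r$ and large $m$,
\[
\ell_{t+1}\le4\cdot2^{y_t},\qquad w_t\le4N2^{-y_t}y_t^{-2},\qquad\log(2N/w_t)\le3y_t .
\]
So stage $t+1$ uses $O(N/y_t)$ bits. Since $y_{t+1}=2^{y_t}\ge1.8y_t$, the stages after the first use $O(N/y_1)$ bits in total. \qed

\subsection*{C. Proof of Theorem \ref{thm:exact}}

If the sum for $x$ in Step 2 is $1$, then some node has a nonzero row at $x$, so $x\notin\cS$. If all the sums are $1$, it follows that $\cS\subseteq\hS$. If nobody objects in Step 3, then $\hS\subseteq\cS$. By Lemma \ref{lem:veto}, the outputs of Steps 4 and 5 are thus always correct. There are at most $r+3$ phases of $O(D)$ steps each. This proves (i).

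The contributions in Step 2 are again linear functions of the $\mathbf U_i$, so Appendix B covers Steps 1 and 2 together. Each veto uses fresh coins. Given the earlier record, its OR over $B$ is $\mathbf 1[\hS\not\subseteq\cS_B]$ or $\mathbf 1[x\notin\cS_B]$. Lemma \ref{lem:veto} gives (ii).

Steps 1--3 have load $O(N+|\mathrm E|\log n)$. Step 5 has load $O(N|\mathrm E|\log n)$, and for large $m$ it is reached with probability at most $1/N$ by Theorem \ref{thm:sieve}. For bounded $m$, the entire load is $O(|\mathrm E|\log n)$. This proves (iii). \qed

\subsection*{D. Proof of the Upper Bounds in Theorem \ref{thm:trade}}

For (i), apply Theorem \ref{thm:sieve} with $\delta=1/m$. Then $y_1=m+1+\log m$ if $r=1$, and $y_1\le\log^{(r)}N+1$ if $2\le r\le\log^*N$.

For (ii), fix $\eta\in(0,1)$. We choose constants $k$ and then $\Lambda$, both large in terms of $\eta$. The algorithm begins with $k$ stages of the sieve with rows of one bit. In such a stage, the nodes must learn a vector $v=\sum_iv_i\in\F_2^{\hS}$. Write $|v|$ for its weight.

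\medskip\noindent\emph{Claim.} The vector $v$ can be learned, with error $e^{-\Omega_\Lambda(\sqrt N)}$, in $O_\Lambda(1)$ runs of total length
\[
\log\binom{|\hS|}{|v|}+O\Big(\frac{N\log\Lambda}{\Lambda}\Big)+O_\Lambda(\sqrt N).
\]

Cut $\hS$ into pieces of $\Lambda$ positions, the last possibly shorter. Divide the pieces into at most $\lceil\sqrt N\rceil$ groups of at most $\lceil\sqrt N\rceil$ pieces. For a word $u$ of length $\lambda\le\Lambda$, put
\[
\kappa(u)=\Big\lceil\log\binom{\lambda}{|u|}+2\log(\Lambda+1)\Big\rceil,\qquad\text{so that}\qquad\sum_{u\in\F_2^\lambda}2^{-\kappa(u)}\le\frac1\Lambda .
\]
One run on $O_\Lambda(\sqrt N)$ uniform bits provides each group with independent uniform linear forms $g_1,g_2,\dots$, as many as the largest value of $\kappa$. In the $j$th following run, the nodes sum the values of $g_j$ on each unfinished piece. A piece finishes when some word $u$ with $\kappa(u)=j$ agrees with its first $j$ sums. That word becomes its estimate.

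A piece with true word $v'$ finishes by run $\kappa(v')$. The product of the binomial coefficients of the pieces is at most $\binom{|\hS|}{|v|}$, so these runs respect the claimed length. A wrong word $u$ agrees with the first $\kappa(u)$ sums with probability $2^{-\kappa(u)}$. Each estimate is thus wrong with probability at most $1/\Lambda$. By Hoeffding's inequality over the independent groups, at most $2N/\Lambda$ positions are wrong, except with probability $e^{-\Omega_\Lambda(\sqrt N)}$. A last run computes $\mathbf Q_{\lceil2N/\Lambda\rceil}v$, with $v$ padded by zeros. The nodes subtract the image of their estimate and decode the error. This proves the claim.

\medskip
Suppose that the ideal process deletes $j_t$ assignments in stage $t\le k$, and that $j_*$ remain. The product of the $k$ binomial coefficients is a multinomial coefficient. The numbers $1/5$ and $(4/5)2^{-t}$, $1\le t\le k$, have sum below $1$, so the multinomial theorem gives
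\[
\log\binom{N}{j_1,\dots,j_k,j_*}\le N\log5+\sum_{t=1}^k(t-2)j_t .
\]
The last sum has one independent bounded term for each non-solution, with mean $\sum_{t\le k}(t-2)2^{-t}=-k2^{-k}<0$. Except with probability $e^{-\Omega_{k,\eta}(N)}$, it is at most $\eta N$, and at most $w=\lceil2N2^{-k}\rceil$ non-solutions remain.

Now run {\sf BooleanSieve} from the current $\hS$, with $w_0=w$, $\delta=1/(2m)$, and the largest number of stages for which $y_1\ge1/\eta$. Then $y_1<2^{1/\eta}$. By Appendix B, the first stage uses $O(2^{1/\eta}k2^{-k}N)$ bits, and the others use $O(\eta N)$.

For suitable $k$ and $\Lambda$, the total length is $(\log5+O(\eta))N$, and we stop if this budget is about to be exceeded. There are $\log^*N+O_\eta(1)$ runs, and the error is at most $1/m$ for large $m$. The privacy proof of Appendix B applies once the uniform bits are appended to $\mathbf U_i$. Since $\eta$ is arbitrary, (ii) follows. \qed

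\subsection*{E. Proof of the Lower Bounds in Theorem \ref{thm:trade}}

We reduce to the following problem. Let $H_x$, $x\in\cX$, be subgroups of a finite abelian group $\cG$, and write $H_U=\sum_{x\in U}H_x$. A random set $A$ contains each $x$ independently with probability $p\in(0,1)$. The elements $u_x\in H_x$ are independent and uniform, and $u=\sum_{x\in A}u_x$. Given $A$, the element $u$ is uniform on $H_A$.

An $(r,L)$ \emph{coset search} chooses subgroups $\cG=K_0\supseteq K_1\supseteq\dots\supseteq K_r$ deterministically and adaptively. It learns $u+K_t$ after choosing $K_t$, always keeps $[\cG:K_r]\le2^L$, and finally guesses $A$. The elements of $\cG$ that give the same first $t$ answers as $u$ form exactly the coset $u+K_t$. In particular, there are at most $2^L$ final cosets.

\begin{lemma}\label{lem:red}
Given $N$, $L$ and $\zeta>0$, let $n$ be sufficiently large. An $(r,L)$ summation algorithm with success probability at least $\beta$ on every system yields, for each $p$, subgroups $H_x$ and an $(r,L)$ coset search with success probability at least $\beta-\zeta$. For binary algorithms, this holds with $\zeta=1/N$ whenever $n>2mN$.
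\end{lemma}
\begin{proof}
Set aside one observer node, and choose disjoint sets $V_x$ of other nodes. For $x\in A$, each node of $V_x$ is \emph{active} independently with probability $\theta$. An active node of $V_x$ has solution set $\cX\setminus\{x\}$. Every other node has solution set $\cX$. If each $V_x$ with $x\in A$ has an active node, then $\cS=\cX\setminus A$.

Fix all coins of the algorithm. A node's strategy assigns a contribution to every history $\tau$ of sums, so it is an element of $\cG=\prod_\tau\Gamma_\tau$. For $i\in V_x$, let $g_i\in\cG$ be its active strategy minus its inactive strategy. Up to a known shift, each run reveals one coordinate of $\sum_{i\text{ active}}g_i$. This is a coset search, in which $K_t$ consists of the elements that vanish at the first $t$ histories visited. Its guess is the complement of the observer's output.

For a binary algorithm, take $|V_x|=2m$ and $\theta=1/2$. For $x\in A$, the active $g_i$ in $V_x$ sum to a uniform element of $H_x=\langle g_i:i\in V_x\rangle$. Some such $V_x$ has no active node with probability at most $N2^{-2m}=1/N$. Fixing the best coins proves this case.

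In general, the tree of histories has at most $2^L$ leaves, and so at most $2^L$ vertices with a nontrivial group. Hence $|\cG|\le R:=\lceil2^{L2^L}\rceil$. Choose an integer $Q\ge\max(2,4NR/\zeta)$ with the following property. Whenever $\theta\le1/2$ and $k\theta\ge Q$, a binomial variable with parameters $(k,\theta)$ vanishes with probability at most $\zeta/(4N)$, and modulo any integer up to $R$ it is within total variation $\zeta/(4NR)$ of uniform. Such a $Q$ exists because $|1-\theta+\theta e^{\mathrm i\varphi}|^2\le1-\theta(1-\cos\varphi)$.

Let $J=\lceil4NR/\zeta\rceil$ and $|V_x|=Q^{2J+1}$. Take $\theta=Q^{-2j}$, with $j$ uniform in $\{1,\dots,J\}$. For fixed coins, let $k_{x,g}$ count the nodes $i\in V_x$ with $g_i=g$. Each of these at most $NR$ counts satisfies $1/Q<k_{x,g}\theta<Q$ for at most one $j$. So we can fix the coins and $j$ such that no count is in this range, and the success probability is at least $\beta-\zeta/4$.

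Let $H_x$ be generated by the $g$ with $k_{x,g}\theta\ge Q$. A node with any other value of $g_i$ is active with total probability at most $NR/Q\le\zeta/4$. Replacing the binomial multiples of the generators by uniform multiples costs $\zeta/4$ in total variation, and makes their sum uniform on $H_x$. Finally, some $V_x$ with $x\in A$ has no active node with probability at most $\zeta/4$.
\end{proof}

We apply the lemma with $\zeta=1/N$, and now analyze a coset search.

\medskip\noindent\emph{Step 1: live assignments.} Put $\rho_t(U)=\log[H_U+K_t:K_t]\le L$. For $x\notin U$, the increment $\rho_t(U\cup\{x\})-\rho_t(U)$ equals $\log[H_x:H_x\cap(H_U+K_t)]$, which does not increase with $U$. So $\rho_t$ is monotone and submodular.

Let $T\subseteq A$ be chosen independently of the $u_x$, and put $v=\sum_{x\in T}u_x$. For $x\in T$, define
\[
M_t=H_T\cap K_t,\qquad J_t(x)=H_{T\setminus\{x\}}+M_t,\qquad\gamma_t(x)=\log[H_T:J_t(x)].
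\]
Then $\gamma_t(x)=\rho_t(T)-\rho_t(T\setminus\{x\})$, and submodularity gives
\begin{equation}\label{budget}
\sum_{x\in T}\gamma_t(x)\le\rho_t(T)\le L .
\end{equation}
Call $x\in T$ \emph{live} at time $t$ if $v\in J_t(x)$, and let $\nu_t$ count the live assignments. The groups $J_t(x)$ decrease with $t$, and $\nu_0=|T|$.

Let $\cF_t$ be generated by $A$, $T$, $(u_x)_{x\in A\setminus T}$ and the first $t$ answers. Given $\cF_{t-1}$, the group $K_t$ is fixed, and $v$ is uniform on a coset of $M_{t-1}$. Consequently, if $I'\subseteq I\subseteq H_T$ are subgroups determined by $\cF_{t-1}$, then
\begin{equation}\label{index}
I=I'+M_{t-1}\ \text{ and }\ v\in I\quad\Longrightarrow\quad\Pb(v\in I'\mid\cF_{t-1})=1/[I:I'].
\end{equation}
In particular, an assignment that is live at time $t-1$ stays live with probability $1/q_t(x)$, where $q_t(x)=2^{\gamma_t(x)-\gamma_{t-1}(x)}$ is a positive integer.

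\medskip\noindent\emph{Step 2: a correct guess leaves few live assignments.} Suppose that $x$ is live at time $r$. Then the final coset $u+K_r$ meets $H_{A\setminus\{x\}}$. Given $A=U$, a coset of $K$ that meets $H_U$ has probability $1/[H_U+K:K]$. So this final coset is at least as likely under $A\setminus\{x\}$ as under $A$. For $x\in U$, it follows that
\[
\Pb(A=U,\ \text{guess}=U,\ x\text{ live at time }r)\le\frac p{1-p}\,\Pb(A=U\setminus\{x\},\ \text{guess}=U).
\]
The events on the right are disjoint for different pairs $(U,x)$. Summing gives
\begin{equation}\label{few}
\E[\nu_r\mathbf 1_{\rm success}]\le p/(1-p).
\end{equation}

\medskip\noindent\emph{Step 3: proof of (ii).} Take $p=4/5$ and $T=A$. Let $\delta'\le1/m+1/N$ be the error of the search. By \eqref{few}, $\E\nu_r\le4+\delta'N$. Every positive integer $q$ satisfies $\log q\ge2(1-1/q)$. By \eqref{budget} and Step 1,
\[
\E\rho_r(A)\ge\E\sum_{x\in A}\sum_{t=1}^r\log q_t(x)\ge2\,\E(|A|-\nu_r)\ge\tfrac85N-8-2\delta'N .
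\]
Let $Y$ be the final coset, and let $\mathsf H$ denote entropy. Then $\mathsf H(Y\mid A)=\E\rho_r(A)$. Fano's inequality gives $I(A;Y)\ge Nh(4/5)-1-\delta'N$. Since $h(4/5)=\log5-8/5$,
\[
L\ge\mathsf H(Y)\ge(\log5-3\delta')N-9 .
\]
This holds for every $r$.

\medskip\noindent\emph{Step 4: concentration of $\nu_t$.} For (i), fix $\eta\in(0,1)$, put $\lambda=\log^{(r)}N\le m$, and suppose that $L\le(1-\eta)\lambda N$. We show that the success probability tends to zero.

Take $p=1-1/m$. With probability $1-o(1)$ we have $|A|\ge(1-2/m)N$; condition on such an $A$. Put $k_0=\lceil(1-4/m)N\rceil$ and $k_1=\lceil N/m\rceil$. Choose $k$ uniformly from $\{k_0+1,\dots,k_0+k_1\}$, and let $T$ be a uniform $k$-subset of $A$. For smaller $A$, take $T=\emptyset$.

For distinct $x,y\in T$, put $I_t=J_t(x)\cap J_t(y)$. Since $J_t(x)+J_t(y)=H_T$, we have $[H_T:I_t]=2^{\gamma_t(x)+\gamma_t(y)}$. Define
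\begin{align*}
e_t(x,y)&=\log[I_t:H_{T\setminus\{x,y\}}+M_t]\\
&=\rho_t(T\setminus\{x\})+\rho_t(T\setminus\{y\})-\rho_t(T)-\rho_t(T\setminus\{x,y\}).
\end{align*}
This number is $0$ or at least $1$. If $e_{t-1}(x,y)=0$, then $I_{t-1}=I_t+M_{t-1}$. By \eqref{index}, the events that $x$ and $y$ are live at time $t$ are then independent given $\cF_{t-1}$. With $\mu_t=\E[\nu_t\mid\cF_{t-1}]$, we obtain
\begin{equation}\label{var}
\operatorname{Var}(\nu_t\mid\cF_{t-1})\le\mu_t+\sum_{x\neq y\in T}e_{t-1}(x,y).
\end{equation}

Fix the $u_x$. This fixes $\rho_t$ and leaves the law of $T$ unchanged. Let $F(k)$ be the mean of $\rho_t$ over the $k$-subsets of $A$, and put $\Delta(k)=F(k)-F(k-1)\ge0$. Given $k$, the mean of $e_t(x,y)$ over $T$ and its pairs is $\Delta(k-1)-\Delta(k)$. This telescopes over $k$, and $\Delta(k_0)\le L/k_0$ by submodularity. For large $m$, therefore,
\[
\E\sum_{x\neq y\in T}e_t(x,y)\le\frac{N^2L}{k_0k_1}\le2m^2N .
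\]
So $\E(\nu_t-\mu_t)^2\le3m^2N$. Since $r\le m$, Chebyshev's inequality shows that, with probability $1-o(1)$,
\begin{equation}\label{conc}
|\nu_t-\mu_t|\le N^{2/3}\qquad\text{for all }1\le t\le r .
\end{equation}

\medskip\noindent\emph{Step 5: proof of (i).} Put $b=L/N$, $\alpha_t=N/\nu_t\ge1$ and $\lambda_t=\log^{(r-t)}N$. Thus $\lambda_0=\lambda$ and $\lambda_r=N$. By Step 1, Jensen's inequality and \eqref{budget},
\begin{equation}\label{rec}
\mu_t\ge\nu_{t-1}2^{-L/\nu_{t-1}}\ge2N\,2^{-(b+2)\alpha_{t-1}}.
\end{equation}
For large $\lambda$ we have $(b+2)\alpha_0\le(1-\eta/2)\lambda_0$.

If $r=1$, then \eqref{rec} gives $\mu_1\ge2N^{\eta/2}$. Since $e_0=0$, inequality \eqref{var} shows that $\nu_1\ge N^{\eta/2}$ with probability $1-o(1)$.

If $r\ge2$, assume \eqref{conc}. Suppose that $1\le t<r$ and $(b+2)\alpha_{t-1}\le(1-\eta/2)\lambda_{t-1}$. By \eqref{rec},
\[
\mu_t\ge2N\lambda_t^{-(1-\eta/2)}\ge2N/m .
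\]
So $\nu_t\ge\mu_t/2$ and $\alpha_t\le\lambda_t^{1-\eta/2}$. Since $b+2\le\lambda$ and $\lambda_t\ge2^\lambda$,
\[
(b+2)\alpha_t\le\lambda2^{-\eta\lambda/2}\lambda_t\le\lambda_t/4 .
\]
By induction, this holds at $t=r-1$. Then \eqref{rec} gives $\mu_r\ge2N^{3/4}$, and so $\nu_r\ge N^{3/4}$.

In both cases, $\nu_r\ge N^{\eta/2}$ with probability $1-o(1)$. By \eqref{few}, the success probability is at most $o(1)+mN^{-\eta/2}=o(1)$. \qed

\subsection*{F. Proof of Theorem \ref{thm:net}}

In both parts, all nodes other than $i$ and $j$ have solution set $\cX$. Let $\tau$ consist of the messages that $C$ sends or hears, together with the output of one member of $C$.

(i) Fix $x\in\cX$. For $a,b\in\{0,1\}$, let $P_{ab}$ be the law of $\tau$ when $i$ rejects $x$ if $a=1$, $j$ rejects $x$ if $b=1$, and nothing else is rejected. Messages not heard by $C$ stay inside one block. So the event that a given $\tau$ occurs is an intersection of events, one for $C$ and one for each block, each depending only on the equations and coins of that part. Hence
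\[
P_{00}(\tau)P_{11}(\tau)=P_{01}(\tau)P_{10}(\tau).
\]
If the assertion failed, then $P_{01}=P_{10}=P_{11}$. The identity would give $P_{00}=P_{11}$ on the support of $P_{11}$, and so everywhere. This is impossible, because the correct outputs differ and the error is below $1/2$.

(ii) We use the following result of \cite{bjks}. Independently for each $x\in\cX$, let $W_x$ select one of two parties uniformly. The selected party includes $x$ in its set with probability $1/2$, and the other party omits it. Call the resulting sets $X$ and $Y$. If a private-coin protocol decides disjointness with error at most $1/9$ on all inputs, then its transcript $\Pi$ satisfies $I(X,Y;\Pi\mid W)\ge cN$, for an absolute constant $c>0$.

Let $\{i,j\}$ be the link, let $C=\mathrm V\setminus\{i,j\}$, and take $(\cS_i,\cS_j)=(X,Y)$. Let $\omega$ consist of the messages on the link. One party simulates $j$ and the other simulates the remaining nodes. They announce all messages and the output, which gives a disjointness protocol with transcript $(\tau,\omega)$.

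The only block of $C$ is $\{i,j\}$, and $X\cap Y$ is always empty. By privacy, $\tau$ is independent of $(X,Y,W)$. Therefore
\[
cN\le I(X,Y;\tau,\omega\mid W)=I(X,Y;\omega\mid\tau,W)\le\mathsf H(\omega\mid\tau).
\]
Message lengths are determined by earlier messages. So, given $\tau$, the bits on the link form a prefix-free encoding of $\omega$, and the expected load is at least $cN$. Some system in the support attains this bound. \qed

\end{document}
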